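\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\params}{\mathcal{P}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Fock}{\mathcal{F}}
\newcommand{\Hank}{\mathcal{H}}
\newcommand{\Snap}{\mathcal{S}}
\newcommand{\Rs}{\mathsf{R}}
\newcommand{\Ls}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
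\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ev}{ev}

\begin{document}
\title{Sharp rates and optimal complexity of model reduction for time-varying optimal control problems with bounded separable dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this contribution we determine how large reduced models for time-varying linear-quadratic optimal control problems have to be. We assume finitely many inputs and outputs and a state operator that combines $Q\ge2$ bounded operators, with scalar coefficients that are merely integrable in time and analytic in finitely many parameters. Independently of the state dimension, the Kolmogorov $k$-width of the optimal state and adjoint snapshots is at most $\exp(-(\frac12-o(1))(\log k)^2/\log Q)$, and the $k$-th eigenvalue of the controllability Gramian obeys the square of this bound. We construct a certified fully reduced model that yields the optimal final time adjoint and the optimal cost to accuracy~$\eps$ from $\exp((1+o(1))\sqrt{\log Q\log(1/\eps)})$ applications of the high-dimensional operators. The leading constants in all three exponents are optimal, already for one fixed continuous coefficient function. The complexity lower bound holds for every deterministic or randomized algorithm that accesses the operators through their action on vectors. For parabolic equations with a fixed self-adjoint principal part and separable, bounded measurable time dependence in the lower-order terms, we show that the worst-case width is $\exp(-\Theta((\log k)^2/\log\log k))$ for data in a fractional power space.
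\end{abstract}

\section{Introduction}
Parametrized optimal control problems often have to be solved for many parameter values, which calls for reduced order models. If the objective penalizes only the final state and the control energy, the optimal control is determined by the adjoint state at final time. Reduced bases for this state were introduced in~\cite{LZ} and developed further in~\cite{KLM}, and an additional reduction of the dynamics was proposed in~\cite{FIV}. Kleikamp and Renelt~\cite{KR} combined the two stages into a certified model for time-varying systems. Its online cost depends only on the reduced dimensions, provided that the state operator is separable:
\begin{equation}\label{eq:sep}
A(\mu;t)=\sum_{q=1}^{Q}\theta_q(\mu;t)A_q .
\end{equation}
No a priori bound for the reduced state dimension is given in~\cite{KR}, and the authors point out that convergence rates for their greedy construction are not available. In their experiment four final time adjoints suffice, whereas the dynamics require between $148$ and $505$ basis functions. This raises two questions. How many basis functions do separable time-varying dynamics require? And how much high-dimensional work is unavoidable, whichever method is used?

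For time-invariant problems, fast decay of Kolmogorov widths and Gramian eigenvalues follows from analyticity in the parameter~\cite{BC,OR} and in time~\cite{Opmeer,Stillfjord}. Slow decay caused by parameter-dependent targets is studied in~\cite{KLMu}. The coefficients in~\cite{KR} are only continuous in time, so analyticity of the trajectories is lost. Indeed, general time-dependent operators admit only algebraic rates, see Remark~\ref{rem:nonsep}. The same difficulty concerns low-rank solvers for non-autonomous Riccati equations~\cite{MPS}.

The structure~\eqref{eq:sep} has been exploited by moment matching~\cite{Bastug} and by Taylor schemes of arbitrary order for measurable coefficients~\cite{GK}. Balancing order and step size in such schemes leads to costs of the form $\exp(c\sqrt{\log(1/\eps)})$, a form that is familiar from product formulas~\cite{BACS,WBHS}. These are the closest earlier results known to us. For a constant bounded operator such a cost is far from optimal, since Krylov methods need only $O(\log(1/\eps))$ operator applications~\cite{HL}. We show that it is intrinsic to the time-varying problem, and we find the optimal constant. We are not aware of an earlier lower bound of this kind.

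To state the results, let
\[
\omega(k)\coloneqq\frac{(\log k)^2}{\log Q},\qquad k_*(\eps)\coloneqq\exp\sqrt{\log Q\,\log(1/\eps)},
\]
so that $e^{-\omega(k_*(\eps))}=\eps$. The function $k_*$ grows more slowly than every power of $1/\eps$ and faster than every power of $\log(1/\eps)$. For bounded operators $A_q$, finitely many inputs and outputs, and coefficients that are integrable in time and analytic in a finite-dimensional parameter, we make three contributions.
\begin{enumerate}
\item The $k$-width of the optimal state and adjoint snapshots is at most $e^{-(1/2-o(1))\omega(k)}$, and the $k$-th Gramian eigenvalue is at most $e^{-(1-o(1))\omega(k)}$ (Theorem~\ref{thm:upper}).
\item An adaptive procedure builds a certified fully reduced model from $k_*(\eps)^{1+o(1)}$ applications of $A_q$ and $A_q^*$, without solving any full order problem. For all parameters, this model gives the optimal final time adjoint and cost to accuracy $\eps$, and the optimal control to accuracy $\sqrt\eps$ (Theorem~\ref{thm:rom}).
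\item For one fixed continuous coefficient function, the rates in~1 are attained (Theorem~\ref{thm:lower}). For the same function, every algorithm based on operator applications needs $k_*(\eps)^{1-o(1)}$ of them in the worst case (Theorem~\ref{thm:alg}). Any finite number of time derivatives changes only the constants in the exponents.
\end{enumerate}
The same complexity governs the computation of the final state of $\dot x=\sum_q\theta_q(t)A_qx$ (Corollary~\ref{cor:ivp}). The constants in front of these rates depend on the norms of the $A_q$. We therefore also treat parabolic equations whose time dependence is confined to lower-order terms. There the exponent of the worst-case width is smaller by a factor of order $\log\log k$ (Theorem~\ref{thm:parabolic}).

Section~\ref{sec:setting} introduces the problem. Section~\ref{sec:upper} bounds widths and Gramian eigenvalues, and Section~\ref{sec:rom} constructs the reduced model. The lower bounds are proven in Section~\ref{sec:lower}. Section~\ref{sec:parabolic} deals with parabolic systems, and Section~\ref{sec:conclusion} discusses limitations and open questions.

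\section{Separable time-varying systems and optimal control}\label{sec:setting}
We first fix the problem class and then express the optimal solution through finitely many trajectories.

\subsection{Parametrized linear-quadratic problems}
Let $X$ be a real Hilbert space, $T>0$, $Q\ge2$ and $\params=[-1,1]^p$, where $p=0$ stands for a single system. We are given $A_1,\dots,A_Q\in\Lin(X)$ of norm at most $a>0$, operators $B\in\Lin(\R^m,X)$ and $C\in\Lin(X,\R^\ell)$, an initial state $x^0\in X$, and targets $y_\mu\in\R^\ell$ that are bounded over $\params$. For $\mu\in\params$ we minimize
\begin{equation}\label{eq:ocp}
\mathcal J_\mu(u)=\frac12|Cx(T)-y_\mu|^2+\frac12\int_0^T|u(t)|^2\dd t,\qquad \dot x=A(\mu;t)x+B\beta(\mu;t)u,\quad x(0)=x^0,
\end{equation}
over $u\in L^2(0,T;\R^m)$. Here $A$ is given by~\eqref{eq:sep} and $\beta(\mu;t)\in\R^{m\times m}$. An invertible mass operator can be absorbed in $A_q$ and $B$. A control weight and a separable control operator can be absorbed in $B\beta$.

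\begin{assumption}[Dependence on the parameter]\label{ass}
The map $\mu\mapsto(\theta(\mu;\cdot),\beta(\mu;\cdot))$ extends to a bounded holomorphic map from a complex neighborhood of $\params$ to $L^1(0,T;\mathbb C^Q)\times L^2(0,T;\mathbb C^{m\times m})$.
\end{assumption}

This assumption is in force in Sections~\ref{sec:upper} and~\ref{sec:rom}. It requires no smoothness in time and holds, for instance, if the coefficients are affine in $\mu$. We write $|\theta|_1=\sum_q|\theta_q|$. The letters $c$ and $c_0$ denote positive constants that may change from line to line. They depend only on $Q,a,T,m,\ell,p$, on bounds for $B,C,x^0,y_\mu$, and on the neighborhood and the bound in Assumption~\ref{ass}. The same is true of the $o(1)$ terms in the upper bounds. In particular, none of them depends on $\dim X$.

The Kolmogorov width of a subset $\mathcal M$ of a normed space is
\[
d_k(\mathcal M)=\inf_{\dim V\le k}\ \sup_{z\in\mathcal M}\dist(z,V).
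\]
Singular values $\sigma_k$ and eigenvalues $\lambda_k$ are ordered decreasingly.

\subsection{Optimality system and fundamental trajectories}
We often omit $\mu$ from the notation. Let $\Psi(t,s)$ be the state transition operator of $\dot x=Ax$ and set $K=B\beta\beta^\top B^*$. The controllability Gramian is
\[
\Lambda=\int_0^T\Psi(T,t)K(t)\Psi(T,t)^*\dd t .
\]
Let $C_1,\dots,C_\ell\in X$ represent the components of $C$. The \emph{fundamental trajectories} are $x_0(t)=\Psi(t,0)x^0$ and the solutions of
\begin{equation}\label{eq:fund}
-\dot\varphi_i=A^*\varphi_i,\quad\varphi_i(T)=C_i,\qquad \dot x_i=Ax_i+K\varphi_i,\quad x_i(0)=0,\qquad i=1,\dots,\ell.
\end{equation}
We put $\varphi_0=0$, $g=Cx_0(T)$ and $G=C\Lambda C^*$. Then $G_{ij}=\ip{C_i}{x_j(T)}$, and $G$ is positive semidefinite. The normal equations of the least-squares problem~\eqref{eq:ocp} give, with $\xi=(I+G)^{-1}(g-y)$,
\begin{equation}\label{eq:opt}
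\varphi^*=\sum_{i=1}^\ell\xi_i\varphi_i,\qquad u^*=-\beta^\top B^*\varphi^*,\qquad x^*=x_0-\sum_{i=1}^\ell\xi_ix_i,\qquad \mathcal J^*=\tfrac12\,\xi^\top(g-y).
\end{equation}
Thus $\varphi^*(T)=C^*\xi$. As observed in~\cite{KR}, the final time adjoints lie in a space of dimension at most $\ell$. What remains is to reduce the dynamics, that is, to approximate
\[
\Snap\coloneqq\{x_\mu^*(t),\ \varphi_\mu^*(t):\mu\in\params,\ t\in[0,T]\}.
\]

By the Peano--Baker series, every fundamental trajectory $z_\mu$ is bounded and holomorphic in $\mu$ near $\params$, uniformly in $t$. Let $\params_D$ be the tensor grid of $(D+1)^p$ Chebyshev points. Interpolation on this grid converges exponentially for such functions, and its Lebesgue constant is at most $(D+1)^p$. Hence, for every subspace $V\subset X$, every $t$ and every $\mu\in\params$,
\begin{equation}\label{eq:interp}
\dist(z_\mu(t),V)\le(D+1)^p\max_{\mu'\in\params_D}\dist(z_{\mu'}(t),V)+c\,e^{-c_0D}.
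\end{equation}
The same holds for $A_qz_\mu$ and $A_q^*z_\mu$.

\section{Approximability of the system dynamics}\label{sec:upper}
If a space $V$ approximates a trajectory, then $\sum_qA_qV$ approximates its derivative. Integration between closely spaced snapshots then gives a better approximation of the trajectory itself. The following lemma iterates this observation on successively finer time grids.

\begin{lemma}[Multilevel Krylov spaces]\label{lem:multi}
Let $Z$ be a Banach space, let $A_q\in\Lin(Z)$ have norm at most $a$, and let $\theta\in L^1(0,T;\R^Q)$. Suppose that $\dot z=\sum_q\theta_qA_qz+f$, where $f$ is integrable with values in a subspace $F$ of dimension at most $m$. Let $n_0\ge\max\{1,a\int_0^T|\theta|_1\}$ be an integer. Then for every $j\ge1$ there is a subspace $V_j\subset Z$ with
\[
\dim V_j\le(n_0+m)\,jQ^j,\qquad \sup_t\dist(z(t),V_j)\le Q^{-j(j+1)/2}\sup_t\norm{z(t)}.
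\]
\end{lemma}
\begin{proof}
Divide $[0,T]$ into $n_0Q^j$ intervals such that $a\int|\theta|_1\le Q^{-j}$ on each of them, and denote their left endpoints by $t_i^j$. Set $V_0=\{0\}$ and
\[
V_j=\spn_i\{z(t_i^j)\}+F+\sum_{q=1}^QA_qV_{j-1}.
\]
The dimension bound follows by induction. Let $\delta_j=\sup_t\dist(z(t),V_j)$. For $t$ in the $i$-th interval we integrate the equation from $t_i^j$ to $t$. Since $z(t_i^j)$ and the integral of $f$ belong to $V_j$, we obtain
\[
\dist(z(t),V_j)\le\int_{t_i^j}^t\sum_q|\theta_q(s)|\dist(A_qz(s),A_qV_{j-1})\dd s\le Q^{-j}\delta_{j-1}.
\]
Therefore $\delta_j\le Q^{-j}\delta_{j-1}$, which proves the claim.
\end{proof}

Choosing $j=\lceil(2\log(1/\delta)/\log Q)^{1/2}\rceil$, we reach a relative accuracy $\delta\le\frac12$ with dimension at most
\begin{equation}\label{eq:dim}
c\,\sqrt{\log(1/\delta)}\;k_*(\delta^2).
\end{equation}

\begin{theorem}[Decay of widths and Gramian eigenvalues]\label{thm:upper}
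Under Assumption~\ref{ass} we have, as $k\to\infty$,
\[
d_k(\Snap)\le e^{-(1/2-o(1))\,\omega(k)},\qquad \sup_{\mu\in\params}\lambda_k(\Lambda(\mu))\le e^{-(1-o(1))\,\omega(k)}.
\]
\end{theorem}
\begin{proof}
Let $D=j^3$. Apply Lemma~\ref{lem:multi} with $F=\ran B$ to the fundamental trajectories for all $\mu\in\params_D$, and let $V$ be the sum of the resulting spaces. Then $\dim V\le c\,j^{3p+1}Q^j$. Since $|\xi|\le|g-y|\le c$, it follows from~\eqref{eq:opt} and~\eqref{eq:interp} that $\Snap$ lies within $c\,j^{3p}Q^{-j^2/2}$ of $V$. We can ensure $\dim V\le k$ with $j=\log k/\log Q-O(\log\log k)$. This gives the first bound.

The curve $t\mapsto\Psi(T,t)$ solves $\partial_t\Psi(T,t)=-\sum_q\theta_q\Psi(T,t)A_q$ in the Banach space $\Lin(X)$. Lemma~\ref{lem:multi} provides a space $V_j\subset\Lin(X)$ that approximates it up to $c\,Q^{-j^2/2}$. The ranges of the operators $MB$, $M\in V_j$, span a space of dimension at most $c\,jQ^j$. A unit vector $v$ orthogonal to this space satisfies $|B^*\Psi(T,t)^*v|\le c\,Q^{-j^2/2}$, and hence $\ip{\Lambda v}{v}\le c\,Q^{-j^2}$. The min-max principle gives the second bound.
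\end{proof}

\begin{remark}[Riccati equations]
The eigenvalue bound also holds, uniformly in $t$, for the solution of $-\dot\Sigma=A^*\Sigma+\Sigma A+C^*C-\Sigma K\Sigma$ with $\Sigma(T)=0$. Comparison with the cost of the zero control gives $0\le\Sigma(t)\le\int_t^T\Psi(s,t)^*C^*C\Psi(s,t)\dd s$, and the argument above applies to $s\mapsto\Psi(s,t)^*$.
\end{remark}

\begin{remark}[Role of separability]\label{rem:nonsep}
Boundedness of $A(t)$ alone is not sufficient. Let $v_0,\dots,v_{2k}$ be orthonormal, let $x^0=v_0$, and put $A(t)=v_i\ip{v_0}{\cdot}$ on the $i$-th of $2k$ equal subintervals of $[0,1]$. The trajectory has the orthogonal increments $v_i/(2k)$, so its $k$-width is at least $1/(6k)$.
\end{remark}

\section{Certified fully reduced model without full order solves}\label{sec:rom}
The spaces of Lemma~\ref{lem:multi} contain exact snapshots, which are not available to an algorithm. In this section we build spaces of almost the same size from operator applications alone. Our measure of cost is the number of products $A_qv$ and $A_q^*v$. Differential equations in the reduced space are assumed to be solved exactly, and their cost is not counted.

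\subsection{Reduced model and a posteriori error estimation}
Let $V\subset X$ be a finite-dimensional space containing $x^0$, $\ran B$ and $\ran C^*$, and let $P$ be the orthogonal projection onto $V$. We replace $A$ by $PAP$ in~\eqref{eq:ocp}--\eqref{eq:opt} and mark the resulting quantities with a hat. This is a two-stage model in the sense of~\cite{KR}, with a common space for the primal and adjoint dynamics. It requires $2\ell+1$ reduced trajectories and one linear system of size $\ell$. The latter is solvable because $\hat G$ is positive semidefinite.

We define the residuals and their size by
\[
R_i^\pr=(I-P)A\hat x_i,\qquad R_i^\ad=(I-P)A^*\hat\varphi_i,\qquad \rho_\mu=\max_{0\le i\le\ell}\max\big\{\norm{R_i^\pr}_{L^1},\norm{R_i^\ad}_{L^1}\big\}.
\]
As in~\cite{KR}, the quantity $\rho_\mu$ can be evaluated online from the inner products of the vectors $v$, $A_qv$ and $A_q^*v$, where $v$ runs through a basis of $V$. The next lemma is an instance of the classical primal-dual argument, see for example~\cite{GP}.

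\begin{lemma}[Quadratic error estimator]\label{lem:est}
Let $\Gamma\ge\sup_{s\le t}\norm{\Psi(t,s)}$. Then $|g-\hat g|\le\sqrt\ell\,\Gamma\rho_\mu^2$ and
\[
|\xi-\hat\xi|\le\eta_\mu\coloneqq\Gamma\Big(\sqrt\ell+\ell\big(2+\Gamma\norm K_{L^1}\big)|\hat\xi|\Big)\rho_\mu^2 .
\]
\end{lemma}
\begin{proof}
The errors $e_i^\pr=x_i-\hat x_i$ and $e_i^\ad=\varphi_i-\hat\varphi_i$ satisfy $e_i^\pr(0)=e_i^\ad(T)=0$ and
\[
-\dot e_i^\ad=A^*e_i^\ad+R_i^\ad,\qquad \dot e_i^\pr=Ae_i^\pr+R_i^\pr+Ke_i^\ad .
\]
Hence $\norm{e_i^\ad(t)}\le\Gamma\rho_\mu$ and $\norm{e_i^\pr(t)}\le\Gamma(1+\Gamma\norm K_{L^1})\rho_\mu$. Let $i\ge1$ and $j\ge0$. Integrating the derivatives of $\ip{\varphi_i}{e_j^\pr}$ and $\ip{x_i}{e_j^\ad}$ yields
\[
\ip{C_i}{e_j^\pr(T)}=\int_0^T\ip{\varphi_i}{R_j^\pr}+\ip{K\varphi_i}{e_j^\ad}\dd t=\int_0^T\ip{\varphi_i}{R_j^\pr}+\ip{x_i}{R_j^\ad}\dd t .
\]
The residuals are orthogonal to $V$, so $\varphi_i$ and $x_i$ can be replaced by their errors in the last integral. As $R_0^\ad=0$, this gives $|g_i-\hat g_i|\le\Gamma\rho_\mu^2$ and $|G_{ij}-\hat G_{ij}|\le\Gamma(2+\Gamma\norm K_{L^1})\rho_\mu^2$. The claim follows from $(I+G)(\xi-\hat\xi)=g-\hat g-(G-\hat G)\hat\xi$ and $G\ge0$.
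\end{proof}

\subsection{Adaptive construction of the reduced space}
We integrate the reduced equation and enlarge the space whenever one of the vectors $A_q\tilde z(t)$ is not represented well enough. Residual-driven enrichment during time stepping has been used before, for instance in~\cite{Ryckelynck}. Algorithm~\ref{alg} states the version analyzed here.

\begin{algorithm}[ht]
\caption{Construction of the fully reduced model}\label{alg}
\begin{algorithmic}[1]
\Require Threshold $\delta\in(0,\frac12]$, degree $D\in\N$
\Ensure Reduced space $V$
\State $V\gets\spn\{x^0\}+\ran B+\ran C^*$
\For{$\mu\in\params_D$}
\State for $i=1,\dots,\ell$, apply \textsc{March} backward in time to the equation for $\varphi_i$ and obtain $\tilde\varphi_i$
\State for $i=0,\dots,\ell$, apply \textsc{March} to the equation for $x_i$ with source $K\tilde\varphi_i$, where $\tilde\varphi_0=0$
\EndFor
\Statex
\Procedure{March}{$\dot z=\sum_q\theta_qA_qz+f$, $z(0)\in V$}
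\State integrate $\dot{\tilde z}=P\sum_q\theta_qA_q\tilde z+f$, $\tilde z(0)=z(0)$, where $P$ projects onto the current $V$
\State whenever $\dist(A_q\tilde z(t),V)\ge\delta$ for some $q$, set $V\gets V+\spn\{A_q\tilde z(t)\}$ and continue
\State \Return $\tilde z$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Each $A_q$ and $A_q^*$ is applied once to each basis vector. The total cost is therefore at most $2Q\dim V$. We bound $\dim V$ by a determinant argument of the kind used for greedy algorithms in~\cite{DPW}.

\begin{lemma}[Number of enrichments]\label{lem:march}
In the setting of Lemma~\ref{lem:multi}, let $Z$ be a Hilbert space, and let $z(0)$ and $F$ be contained in the initial space $V$. Then \textsc{March} terminates after at most $c\log^{3/2}(1/\delta)\,k_*(\delta^2)$ enrichments. On exit we have, for all $t$ and $q$,
\[
\norm{z(t)-\tilde z(t)}+\dist(A_qz(t),V)\le c\,\delta .
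\]
Here $c$ depends only on $Q$, $a$, $m$ and bounds for $\int|\theta|_1$, $\norm{z(0)}$ and $\norm f_{L^1}$.
\end{lemma}
\begin{proof}
As long as the procedure runs, Gronwall's inequality gives $\norm{\tilde z(t)}\le c$. The defect $(I-P)A\tilde z$ has norm at most $\delta|\theta|_1$ almost everywhere. Once termination is known, the error bounds thus follow from Gronwall's inequality and the enrichment criterion.

Divide $[0,T]$ into at most $c$ intervals with $a\int|\theta|_1\le\frac14$ on each, and consider them in turn. On such an interval, let $\bar z$ be the exact solution that agrees with $\tilde z$ at the left endpoint. Then $\norm{\tilde z-\bar z}\le e^{1/4}\delta/(4a)\le\delta/(3a)$. By~\eqref{eq:dim}, $\bar z$ stays within $\delta/(6a)$ of a space $U$ such that $U'=\sum_qA_qU$ has dimension at most an integer $k\ge1$ with $k\le c\sqrt{\log(1/\delta)}\,k_*(\delta^2)$.

Suppose that $n\ge2k$ vectors $v_1,\dots,v_n$ are added on this interval, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of their Gram matrix. Each $v_i$ has distance at least $\delta$ from the span of its predecessors, so $\prod_i\lambda_i\ge\delta^{2n}$. Each $v_i$ has norm at most $c$ and lies within $\delta/2$ of $U'$. Hence $\sum_i\lambda_i\le cn$, and $\sum_{i>k}\lambda_i\le n\delta^2/4$ by the Eckart--Young theorem. The inequality of arithmetic and geometric means gives
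\[
\delta^{2n}\le\Big(\frac{cn}{k}\Big)^k\Big(\frac{\delta^2}{2}\Big)^{n-k},\qquad\text{that is,}\qquad 2^{n/k}\le2c\,\frac nk\,\delta^{-2}.
\]
Thus $n\le c\,k\log(1/\delta)$. In particular, the procedure reaches the end of each interval.
\end{proof}

\begin{theorem}[Accuracy and cost of the fully reduced model]\label{thm:rom}
Let Assumption~\ref{ass} hold, let $\Gamma=\exp(a\sup_\mu\int_0^T|\theta|_1)$, and let $\eps\in(0,\frac12]$. Run Algorithm~\ref{alg} with $D=\lceil c_1\log(1/\eps)\rceil$ and $\delta=c_1^{-1}(D+1)^{-p}\sqrt\eps$, where the constant $c_1$ is sufficiently large. Then $\dim V$ and the number of operator applications are at most
\[
c\,\log^{p+3/2}(1/\eps)\;k_*(\eps).
\]
For all $\mu\in\params$ we have
\[
\norm{\varphi_\mu^*(T)-\hat\varphi_\mu^*(T)}\le\norm C\,\eta_\mu\le\eps,\qquad|\mathcal J_\mu^*-\hat{\mathcal J}_\mu^*|\le\eps,\qquad\norm{u_\mu^*-\hat u_\mu^*}_{L^2}\le\sqrt\eps .
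\]
\end{theorem}
\begin{proof}
The procedure \textsc{March} is called $(2\ell+1)(D+1)^p$ times. We have $k_*(\delta^2)\le c\,k_*(\eps)$, because $\log(1/\delta^2)=\log(1/\eps)+O(\log(D+1))$. The cost bound thus follows from Lemma~\ref{lem:march}.

In the remainder of the proof, $c$ does not depend on $c_1$. For $\mu\in\params_D$, Lemma~\ref{lem:march} gives $\norm{\varphi_i-\tilde\varphi_i}\le c\delta$. Using $\tilde\varphi_i$ in the source therefore changes $x_i$ by at most $c\delta$. Consequently, $A_qx_i(t)$ and $A_q^*\varphi_i(t)$ lie within $c\delta$ of $V$. By~\eqref{eq:interp}, for every $\mu\in\params$ they lie within $\delta'=c\,((D+1)^p\delta+e^{-c_0D})$ of $V$. We now write the error equations as
\[
-\dot e_i^\ad=PA^*e_i^\ad+(I-P)A^*\varphi_i,\qquad\dot e_i^\pr=PAe_i^\pr+(I-P)Ax_i+Ke_i^\ad .
\]
By Gronwall's inequality all errors are at most $c\delta'$. Since $R_i^\pr=(I-P)A(x_i-e_i^\pr)$, and similarly for $R_i^\ad$, we obtain $\rho_\mu\le c\delta'$. Moreover, $|\hat\xi|\le|\hat g-y|\le c$. Lemma~\ref{lem:est} and~\eqref{eq:opt} now bound $\eta_\mu$ and the error in the cost by $c\delta'^2$, and the error in the control by $c(\delta'+\delta'^2)$. Finally, $\delta'/\sqrt\eps$ tends to zero as $c_1\to\infty$, uniformly in $\eps$.
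\end{proof}

\section{Optimality of the rates}\label{sec:lower}
The lower bounds matching Theorems~\ref{thm:upper} and~\ref{thm:rom} all come from a single coefficient function. Its construction combines two known ideas. One is Nisan's use of coefficient matrices and palindromes in lower bounds for noncommutative polynomials~\cite{Nisan}. The other is the use of nested group commutators, as in the Solovay--Kitaev algorithm~\cite{DN}. Our task is to produce a palindromic term of almost the largest possible size with a coefficient function of bounded integral.

\subsection{Iterated integrals}
For a word $w=w_1\dots w_j$ over $\{1,\dots,Q\}$ let $e_w=e_{w_1}\cdots e_{w_j}$, where $e_1,\dots,e_Q$ are noncommuting symbols and $e_\emptyset=1$. The signature of $\theta$ on $[s,t]$ is the formal series
\[
S[s,t]=\sum_wS_w[s,t]\,e_w,\qquad S_w[s,t]=\int_{s<t_1<\dots<t_j<t}\theta_{w_1}(t_1)\cdots\theta_{w_j}(t_j)\dd t_1\cdots\dd t_j .
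\]
It satisfies Chen's identity $S[s,t]S[t,t']=S[s,t']$, see~\cite{Chen}. Let $\Fock$ be the real Hilbert space with orthonormal basis $(e_w)$, and define isometries by $\Rs_qe_w=e_{wq}$ and $\Ls_qe_w=e_{qw}$. In $\Fock$ we have
\begin{equation}\label{eq:sig}
\partial_tS[0,t]=\sum_q\theta_q\Rs_qS[0,t],\qquad-\partial_tS[t,T]=\sum_q\theta_q\Ls_qS[t,T].
\end{equation}
The central objects are the compact operators
\begin{equation}\label{eq:hankel}
\Hank_q=\int_0^T\theta_q(t)\,S[t,T]\,\ip{S[0,t]}{\cdot}\dd t,\qquad\text{with entries}\quad\ip{e_v}{\Hank_qe_u}=S_{uqv}[0,T].
\end{equation}
For a homogeneous polynomial $Y=\sum_{|w|=\nu}Y_we_w$ and $0\le s<\nu$, let $H_s(Y)$ be the matrix with entries $Y_{uv}$, where $|u|=s$ and $|v|=\nu-s$.

We call $\exp(he_q)$, $h\ne0$, a \emph{step} of length $|h|$. It is the signature on an interval where only $\theta_q$ is nonzero and has integral $h$. The inverse of a product of steps is a product of steps of the same lengths. We write $\Pi=1+Y+\cdots$ if $Y$ is homogeneous of positive degree and all omitted terms have higher degree. If also $\Pi'=1+Y'+\cdots$, then
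\begin{equation}\label{eq:comm}
\{\Pi,\Pi'\}\coloneqq\Pi\,\Pi'\,\Pi^{-1}\Pi'^{-1}=1+[\Pi-1,\Pi'-1]\,\Pi^{-1}\Pi'^{-1}=1+[Y,Y']+\cdots .
\end{equation}

\subsection{Construction of the coefficient function}
\begin{lemma}[Short products with large coefficient matrices]\label{lem:block}
Let $\kappa\in\N$. For every sufficiently large $n$ there are a product of steps $\Pi_n=1+Y_n+\cdots$, with $Y_n$ of degree $\nu_n$, and an integer $s_n<\nu_n$ such that, as $n\to\infty$:
\begin{enumerate}
\item[(a)] $\Pi_n$ has at most $n^{1+o(1)}$ steps, and their lengths satisfy $\sum|h|^{1/\kappa}\le(\log n)^{-3}$;
\item[(b)] $\nu_n=(2+o(1))\log n/\log Q$;
\item[(c)] $\sigma_n(H_{s_n}(Y_n))\ge e^{-(\kappa+o(1))\,\omega(n)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an integer $b$. The iterated brackets $[e_{q_1},[e_{q_2},\dots,e_{q_b}]\dots]$ span the component of degree $b$ of the free Lie algebra. By Witt's formula, its dimension is asymptotic to $Q^b/b$ as $b\to\infty$, see~\cite{Reutenauer}. Choose a basis $z_0,\dots,z_W$ consisting of such brackets, with $b$ so large that $W\ge3$. In $z_i$, replace each $e_q$ by $\exp(he_q)$ and each bracket by a group commutator. By~\eqref{eq:comm}, this gives a product $\pi_i(h)=1+h^bz_i+\cdots$ of at most $2^{b+1}$ steps of length $h$.

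Let $J=\lceil\log n/\log(W-1)\rceil$ and $h_j=\big((8W)^{j-J}(\log n)^{-4}\big)^\kappa$ for $0\le j\le J$. Define
\[
\Pi^{(0)}=\pi_0(h_0),\qquad\Pi^{(j)}=\prod_{i=1}^W\big\{\pi_i(h_j),\{\pi_i(h_j),\Pi^{(j-1)}\}\big\},\qquad\Pi_n=\Pi^{(J)}.
\]
Counting inverses, $\Pi^{(j)}$ consists of $4W$ copies of $\Pi^{(j-1)}$ and $6W$ factors $\pi_i(h_j)$. Thus $\Pi_n$ has at most $c_b(4W)^{J-j}$ steps of length $h_j$, where $c_b$ depends only on $b$ and $Q$. It has at most $2c_b(4W)^J$ steps in total, and $\sum|h|^{1/\kappa}\le2c_b(\log n)^{-4}$.

By~\eqref{eq:comm} and induction, the leading term has degree $\nu_n=b(2J+1)$ and equals
\[
Y_n=\Big(h_0^b\prod_{j=1}^Jh_j^{2b}\Big)\,\mathcal D^Jz_0,\qquad\mathcal DY\coloneqq\sum_{i=1}^W\big(z_i^2Y-2z_iYz_i+Yz_i^2\big).
\]
The scalar factor is $(8W)^{-\kappa bJ^2}(\log n)^{-4\kappa\nu_n}$.

Let $\Phi$ be a linear map from the homogeneous polynomials of degree $b$ to $\R^{W+1}$ that sends $z_0,\dots,z_W$ to the unit vectors, and let $s_n=bJ$. Then $\Phi^{\otimes J}H_{s_n}(\mathcal D^Jz_0)(\Phi^{\otimes(J+1)})^\top$ is the matrix $H_J$ of the polynomial $\mathcal D^Jz_0$, with the $z_i$ now regarded as independent symbols. Consider the words $u$ of length $J$ over $\{1,\dots,W\}$ that have no two equal neighbors. There are at least $(W-1)^J\ge n$ of them. Suppose that a monomial of $\mathcal D^Jz_0$ has $u$ to the left of $z_0$. Then the term $z_i^2Y$ was never chosen, since it creates equal neighbors. As $|u|=J$, the middle term was chosen all $J$ times. The monomial is therefore $u\,0\,\bar u$, where $\bar u$ is the reversal of $u$, and its coefficient is $(-2)^J$. Hence the rows $u$ and the columns $0\bar u$ form a submatrix $(-2)^JI$. We conclude that
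\[
\sigma_n(H_{s_n}(Y_n))\ge(8W)^{-\kappa bJ^2}(\log n)^{-4\kappa\nu_n}\norm\Phi^{-(2J+1)}.
\]

Let $n\to\infty$ with $b$ fixed. The length condition in~(a) eventually holds, and
\[
\limsup\frac{\log(\#\text{steps})}{\log n}\le\frac{\log(4W)}{\log(W-1)},\qquad\lim\frac{\nu_n}{\log n}=\frac{2b}{\log(W-1)},
\]
\[
\limsup\frac{-\log\sigma_n(H_{s_n}(Y_n))}{(\log n)^2}\le\frac{\kappa b\log(8W)}{\log^2(W-1)}.
\]
Since $(\log W)/b\to\log Q$, the right-hand sides tend to $1$, $2/\log Q$ and $\kappa/\log Q$ as $b\to\infty$. Letting $b$ grow sufficiently slowly with $n$ proves the lemma.
\end{proof}

\begin{proposition}[One coefficient function for all accuracies]\label{prop:theta}
For every integer $r\ge0$ there is $\theta\in C^r([0,T];[-1,1]^Q)$ with $\int_0^T|\theta|_1\le\frac14$ such that
\[
\max_q\sigma_k(\Hank_q)\ge e^{-(r+1+o(1))\,\omega(k)}\qquad\text{as }k\to\infty.
\]
\end{proposition}
\begin{proof}
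We use Lemma~\ref{lem:block} with $\kappa=r+1$ and choose $n_1$ large. Given $n_1,\dots,n_i$, let $N_i$ be the number of steps in $\Pi_{n_1}\cdots\Pi_{n_i}$. Let $n_{i+1}$ be the smallest integer $n\ge3n_i$ with $\nu_n>\nu_{n_i}$ and $2\nu_nN_i\le n$. By~(a) we have $N_i\le n_i^{1+o(1)}$. Together with~(b), this shows that $n=\lceil n_i^{1+\epsilon}\rceil$ is admissible for every $\epsilon>0$ once $i$ is large. Hence $\log n_{i+1}/\log n_i\to1$.

We traverse the steps of $\Pi_{n_1},\Pi_{n_2},\dots$ one after the other. Fix $0\le\chi\in C_c^\infty(0,1)$ with integral one. A step $\exp(he_q)$ of $\Pi_{n_i}$ receives an interval $[t_0,t_0+\tau]$ with $\tau=|h|^{1/\kappa}\log n_i$. On it we put $\theta_q(t)=(h/\tau)\chi((t-t_0)/\tau)$ and let the other components vanish. The total duration is at most $\sum_i(\log n_i)^{-2}$, which is less than $\min\{1,T\}$ if $n_1$ is large. Afterwards we set $\theta=0$. On the $i$-th block, the derivatives of order $0,\dots,r$ are $O(|h|\tau^{-\kappa})=O((\log n_i)^{-\kappa})$ and thus tend to zero. Hence $\theta\in C^r$. The bounds on $\theta$ and its integral hold for large $n_1$.

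Fix $i\ge2$ and write $n=n_i$, $\nu=\nu_n$ and $s=s_n$. Later blocks contribute only to degrees above $\nu$. By Chen's identity, the part of $S[0,T]$ of degree $\nu$ is therefore $Y=Y'+Y_n$, where $Y'$ is the part of degree $\nu$ of $\Pi_{n_1}\cdots\Pi_{n_{i-1}}$. During one step, the part of $S[0,t]$ of degree $s$ is a polynomial of degree at most $s$ in the scalar $\int_{t_0}^t\theta_q$. It thus stays in a space of dimension at most $s+1\le\nu$. Formula~\eqref{eq:hankel}, applied to the first $i-1$ blocks, shows that $H_s(Y')$ has rank at most $\nu N_{i-1}\le n/2$.

Furthermore, by~\eqref{eq:hankel} the matrix $H_s(Y)$ consists of $Q$ blocks of columns, each of which is a transposed submatrix of one $\Hank_q$. For $2Qk\le n$, Weyl's inequalities give
\[
\sigma_n(H_s(Y_n))\le\sigma_{Qk}(H_s(Y))\le Q\max_q\sigma_k(\Hank_q).
\]
For large $k$ choose the smallest $i$ with $n_i\ge2Qk$. Then $\omega(n_i)/\omega(k)\to1$, and~(c) finishes the proof.
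\end{proof}

\subsection{Lower bounds for widths and Gramians}
With $\theta$ from Proposition~\ref{prop:theta}, we consider problem~\eqref{eq:ocp} with $p=0$, $m=\ell=1$, $\beta=y=1$ and
\begin{equation}\label{eq:system}
X=\Fock\oplus\Fock,\quad A_q=\Rs_q\oplus\Ls_q^*,\quad x^0=(e_\emptyset,0),\quad Bu=(0,ue_\emptyset),\quad C=B^*.
\end{equation}
By~\eqref{eq:sig} and $A_qB=0$ we have $g=0$, $G=T$ and $\xi=-1/(1+T)$. The optimal trajectories are
\[
x^*(t)=(S[0,t],-\xi te_\emptyset),\qquad\varphi^*(t)=(0,\xi S[t,T]).
\]

\begin{theorem}[Sharpness of the decay rates]\label{thm:lower}
Let $r\ge0$ and let $\theta\in C^r$ be as in Proposition~\ref{prop:theta}. For the system~\eqref{eq:system}, the optimal state snapshots and the optimal adjoint snapshots each have $k$-width at least $e^{-(r+1/2+o(1))\omega(k)}$. If the control operator is replaced by $Bu=(ue_\emptyset,0)$, then $\lambda_k(\Lambda)\ge e^{-(2r+1+o(1))\omega(k)}$. In particular, for $r=0$ both rates in Theorem~\ref{thm:upper} are attained.
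\end{theorem}
\begin{proof}
Define $O_1,O_2\colon L^2(0,T)\to\Fock$ by $O_1f=\int_0^Tf(t)S[0,t]\dd t$ and $O_2f=\int_0^Tf(t)S[t,T]\dd t$. The singular value $\sigma_{k+1}(O_i)$ is at most $\sqrt T$ times the $k$-width of the corresponding curve. By~\eqref{eq:sig} and Lemma~\ref{lem:multi}, it is therefore at most $e^{-(1/2-o(1))\omega(k)}$. Since $\Hank_q=O_2\theta_qO_1^*$ and $|\theta_q|\le1$, we also have
\[
\sigma_{2k+1}(\Hank_q)\le\sigma_{k+1}(O_1)\,\sigma_{k+1}(O_2).
\]
Proposition~\ref{prop:theta} and the upper bound for one factor show that the other factor is at least $e^{-(r+1/2+o(1))\omega(k)}$. This proves the claim on the widths. For the modified control operator we have $\Lambda=O_2O_2^*\oplus0$.
\end{proof}

The operators in~\eqref{eq:system} are not normal and the coefficients change sign. Neither property is needed for the lower bound on the widths.

\begin{proposition}[Self-adjoint dissipative systems]\label{prop:sym}
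There are self-adjoint operators $-5I\le A_q\le-I$, a state $x^0$, and continuous coefficients $\theta_q(\mu;t)\in[1,5]$, affine in $\mu\in[-1,1]$, such that the set of all states $\Psi_\mu(t,0)x^0$ has width $d_k=e^{-(1/2+o(1))\omega(k)}$.
\end{proposition}
\begin{proof}
The upper bound follows as in Theorem~\ref{thm:upper}. Let $\vartheta$ be the function from Proposition~\ref{prop:theta} for $r=0$, with signature $S$, and put $\theta_q=3+\mu+\vartheta_q$. Regard $X=L^2(-1,1;\Fock_{\mathbb C})$ as a real Hilbert space, where $\Fock_{\mathbb C}$ is the complexification of $\Fock$. Let $x^0\equiv e_\emptyset$ and
\[
(A_qv)(\zeta)=(M_q(\zeta)-3)v(\zeta),\qquad M_q(\zeta)=\frac{\Rs_q+\Rs_q^*}{2}+\zeta\,\frac{\Rs_q-\Rs_q^*}{2\mathrm i}.
\]
Up to a scalar factor in $[e^{-15QT},1]$, the state is the solution $z(t,\mu,\zeta)$ of $\dot z=\sum_q\theta_qM_q(\zeta)z$ with $z(0)=e_\emptyset$. The $j$-th term of its Peano--Baker series is a polynomial of degree at most $j$ in each of $\mu$ and $\zeta$. It is bounded by $c^j/j!$ for complex $|\mu|,|\zeta|\le3$. Moreover, $z(t,-3,\mathrm i)=S[0,t]$.

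We extrapolate to the point $(-3,\mathrm i)$, using Chebyshev nodes $\mu_0,\dots,\mu_D$ in $\mu$ and the Legendre expansion in $\zeta$. This gives operators $E_j\colon X\to\Fock_{\mathbb C}$ with $\sum_j\norm{E_j}\le c^D$ such that $f(-3,\mathrm i)=\sum_jE_jf(\mu_j,\cdot)$ for all polynomials $f$ of degree at most $D$ in each variable. Applying them to $z$ and taking real parts, we obtain
\[
d_{(D+1)k}\big(\{S[0,t]:t\in[0,T]\}\big)\le c^D\big(d_k+1/D!\big).
\]
For $D=\lceil\omega(k)/\sqrt{\log\log k}\rceil$ we have $c^D=e^{o(\omega(k))}$, $\log D!/\omega(k)\to\infty$ and $\omega((D+1)k)/\omega(k)\to1$. The proof of Theorem~\ref{thm:lower} bounds the left-hand side from below by $e^{-(1/2+o(1))\omega(k)}$, which gives the claim.
\end{proof}

\subsection{Lower bound for arbitrary algorithms}
Widths restrict only linear approximation in a fixed space. We now consider any algorithm that knows all data except the $A_q$ and requests at most $n$ products $A_qv$ or $A_q^*v$. The vectors $v$ may depend on earlier answers and on a random seed. The choice of the queries and the output can be arbitrary measurable maps. This covers time-dependent bases, nonlinear surrogates and time stepping schemes, as long as they access the $A_q$ in this way. The proof uses a Gaussian perturbation, which is a standard device for such query models, see for example~\cite{SWYZ}.

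\begin{theorem}[Complexity lower bound]\label{thm:alg}
Let $r\ge0$, let $\theta\in C^r$ be as in Proposition~\ref{prop:theta}, and let all data other than the $A_q$ be those of~\eqref{eq:system}. For every algorithm that approximates $\varphi^*(T)$ from $n$ products, there are operators $A_q$ of norm at most $2$ for which its error is at least
\[
e^{-(r+1+o(1))\,\omega(n)}
\]
with probability at least $\frac12$. The $o(1)$ term does not depend on the algorithm. The same holds for the approximation of $\mathcal J^*$, of $u^*$ in $L^2$, and of $\Psi(T,0)x^0$.
\end{theorem}
\begin{proof}
Let $N=n+1$ and choose $q$ such that $\sigma\coloneqq\sigma_N(\Hank_q)$ is maximal. In~\eqref{eq:system} we replace this one operator by
\[
A_q=\begin{pmatrix}\Rs_q&0\\ \Delta&\Ls_q^*\end{pmatrix}.
\]
We still have $A_qB=0$ and $G=T$. Testing the second component of the free dynamics with $S[t,T]$ gives
\[
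g=\int_0^T\theta_q(t)\,\ip{S[t,T]}{\Delta S[0,t]}\dd t=\operatorname{tr}(\Delta^*\Hank_q).
\]
By~\eqref{eq:opt} we have $\xi=(g-1)/(1+T)$, $\varphi^*(T)=C^*\xi$, $u^*\equiv-\xi$ and $\mathcal J^*=(1-g)^2/(2+2T)$. If $\norm\Delta\le1$, then $\norm{A_q}\le2$ and $|g|\le e^{1/4}/4<\frac12$. An approximation of any of the four quantities in the theorem then yields an approximation of $g$ whose error is larger by at most a factor depending on $T$. It therefore suffices to treat $g$.

Let $u_1,\dots,u_N$ and $v_1,\dots,v_N$ be leading right and left singular vectors of $\Hank_q$, and let $\Sigma$ be the diagonal matrix of the associated singular values. Take $\Delta=\frac1{4N}\sum_{i,j}Z_{ij}v_i\ip{u_j}{\cdot}$, where $Z\in\R^{N\times N}$ has independent standard Gaussian entries. Then $g=\operatorname{tr}(Z^\top\Sigma)/(4N)$. By Markov's inequality for the squared Frobenius norm, $\norm\Delta\le1$ with probability at least $15/16$.

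Each query reveals at most one product $Zw$ or $Z^\top w$. Let $P_2$ and $P_1$ be the orthogonal projections onto the complements of the vectors $w$ of the first and second kind, respectively. The answers determine $Z-P_1ZP_2$. Orthogonal components of a standard Gaussian vector are independent. Induction over the queries therefore shows that, given the seed and the answers, $P_1ZP_2$ is distributed like $P_1Z'P_2$ with an independent copy $Z'$ of $Z$. Hence $g$ is conditionally Gaussian with standard deviation $\norm{P_1\Sigma P_2}_F/(4N)$. This is at least $\sigma/(4N)$, because $\Sigma-P_1\Sigma P_2$ has rank at most $n$.

A Gaussian variable lies within a quarter of its standard deviation of a given number with probability less than $1/5$. Thus, with probability greater than $\frac12$, we have $\norm\Delta\le1$ and an error of at least $\sigma/(16N)$. By Fubini's theorem there is a fixed $\Delta$ with $\norm\Delta\le1$ for which this error occurs with probability at least $\frac12$ over the seed. Proposition~\ref{prop:theta} completes the proof.
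\end{proof}

For $r=0$, Theorems~\ref{thm:rom} and~\ref{thm:alg} show that the worst-case number of operator applications needed to compute the optimal final time adjoint or the optimal cost to accuracy $\eps$ is
\begin{equation}\label{eq:complexity}
\exp\Big((1+o(1))\sqrt{\log Q\,\log(1/\eps)}\Big).
\end{equation}
The two-stage model attains this for all parameters at once. The same count applies to the whole final state of an initial value problem.

\begin{corollary}[Complexity of separable initial value problems]\label{cor:ivp}
Let $\norm{A_q}\le2$ and $\norm{x^0}\le1$. For every $\theta\in L^1(0,T;\R^Q)$, the vector $\Psi(T,0)x^0$ can be computed to accuracy $\eps\le\frac12$ from $c\log^{3/2}(1/\eps)\,k_*(\eps)$ products $A_qv$. For a suitable continuous $\theta$, the minimal worst-case number of products is given by~\eqref{eq:complexity}.
\end{corollary}
\begin{proof}
The lower bound is part of Theorem~\ref{thm:alg}. For the upper bound, apply \textsc{March} with threshold $\delta$ to $\dot x=Ax$, starting from $V=\spn\{x^0\}$. It returns $\tilde x$ with a known defect $R=A\tilde x-\dot{\tilde x}$ such that $\norm R_{L^1}\le c\delta$ and
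\[
\Psi(T,0)x^0=\tilde x(T)+\int_0^T\Psi(T,t)R(t)\dd t .
\]
Let $\varrho=2\sqrt{2Q}$ and define $\ev\colon\Fock\to\Lin(X)$ by $\ev(e_{w_1\dots w_j})=\varrho^{-j}A_{w_j}\cdots A_{w_1}$. The Cauchy--Schwarz inequality gives $\norm\ev\le\sqrt2$, and we have $\ev(\varrho\Ls_qv)=\ev(v)A_q$. Hence $\Psi(T,t)=\ev(z(t))$, where $-\dot z=\sum_q\theta_q\varrho\Ls_qz$ and $z(T)=e_\emptyset$.

We apply \textsc{March} backward to this equation, which does not involve the $A_q$. The images of the added vectors under $\ev$, together with $M_1=I$, are operators of the form $M_i=(\sum_{j<i}\gamma_{ij}M_j)A_{q_i}$, $i\le n$, with known coefficients. They satisfy $\norm{\Psi(T,t)-\sum_i\alpha_i(t)M_i}\le c\delta$ for known functions $\alpha_i$. With $w_i=\int_0^T\alpha_iR\dd t$, the vector $\tilde x(T)+\sum_iM_iw_i$ has error at most $c\delta^2$. The sum is evaluated as in Horner's scheme: one product $A_{q_n}w_n$ removes the last term and updates $w_1,\dots,w_{n-1}$. Lemma~\ref{lem:march} with $\delta$ a small multiple of $\sqrt\eps$ gives the count.
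\end{proof}

\section{Parabolic systems with time-varying lower-order terms}\label{sec:parabolic}
For a discretized partial differential equation, the bound $a$ on the operator norms grows under mesh refinement. We now admit an unbounded principal part, provided that it does not depend on time. Let $L\ge I$ be self-adjoint on $X$, let $Q\ge1$, $0\le\alpha<1$ and $a\ge1$, and consider
\begin{equation}\label{eq:parabolic}
\dot x=-Lx+\sum_{q=1}^Q\theta_q(t)L^\alpha\tilde A_qx,\qquad\norm{\tilde A_q}\le1,\quad|\theta_q|\le a,
\end{equation}
with measurable $\theta_q$. An example with $\alpha=\frac12$ is a Dirichlet problem in $L^2(\Omega)$ with a symmetric, uniformly elliptic, bounded measurable diffusion matrix and time-varying terms $\theta_q(t)(\nabla\cdot(v_qx)+c_qx)$, where $v_q,c_q\in L^\infty(\Omega)$.

The transition operators of~\eqref{eq:parabolic} are defined by the variation of constants formula and are given by its iterated (Dyson) series. Fix $0<\gamma<1-\alpha$. We use the standard facts that $\Psi(t,s)=\Psi(t,t')\Psi(t',s)$ for $s\le t'\le t$ and that $\norm{L^\gamma\Psi(t,s)}\le c(t-s)^{-\gamma}$, see~\cite[Section~7.1]{Henry}. In this section the constants depend only on $Q,a,T,\alpha,\gamma$.

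\begin{theorem}[Rate for parabolic systems]\label{thm:parabolic}
For every system~\eqref{eq:parabolic}, the set $\mathcal E=\{\Psi(t,s)L^{-\gamma}:0\le s\le t\le T\}\subset\Lin(X)$ satisfies
\[
d_k(\mathcal E)\le c\,\exp\Big(-c_0\frac{(\log k)^2}{\log\log k}\Big),\qquad k\ge3.
\]
Conversely, for every large $k$ there are a finite-dimensional system~\eqref{eq:parabolic} with $Q=1$ and $\alpha=0$, and a unit vector $x^0$ with $Lx^0=x^0$, such that
\[
d_k\big(\{\Psi(t,0)x^0:t\in[0,T]\}\big)\ge\exp\Big(-c\,\frac{(\log k)^2}{\log\log k}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Suppose that $x^0$ and the finite-dimensional range of $B$ lie in the domain of $L^\gamma$. Applying the approximating operators to $L^\gamma x^0$ and $L^\gamma B$ shows that all states reachable with $L^2$-bounded controls obey a bound of the same form. As in the proof of Theorem~\ref{thm:upper}, so do the eigenvalues of the controllability Gramian. The constants then also depend on $m$ and on the norms of these data, but not on the spectrum of $L$.

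\section{Conclusion and outlook}\label{sec:conclusion}
Separability is usually assumed in order to obtain an offline-online decomposition. For bounded operators we have shown that it also guarantees superalgebraic approximability without any smoothness in time. In the worst case, the optimal trajectories require $k_*(\eps^2)^{1+o(1)}$ basis functions, and the optimal final time adjoint requires $k_*(\eps)^{1+o(1)}$ operator applications. A two-stage reduced model attains the latter bound, and no algorithm based on operator applications improves the leading constant in the exponent.

The results have some limitations. They are asymptotic worst-case statements, and the cost of integrating the reduced equations is not counted. Theorem~\ref{thm:rom} concerns Algorithm~\ref{alg} and makes no claim about the greedy strategies of~\cite{KR}. For the control itself, our bounds place the complexity between $k_*(\eps)^{1-o(1)}$ and $k_*(\eps)^{\sqrt2+o(1)}$, and the exact constant is open. The exact constants for $C^r$ coefficients with $r\ge1$ and in Theorem~\ref{thm:parabolic} are open as well. Finally, a time-dependent principal part, as in the numerical example of~\cite{KR}, is covered here only after discretization and with mesh-dependent constants.

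\begin{thebibliography}{99}
\bibitem{BC} M.~Bachmayr and A.~Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. \emph{Math. Comp.} 86 (2017).
\bibitem{Bastug} M.~Ba\c{s}tu\u{g}, M.~Petreczky, R.~T\'oth, R.~Wisniewski, J.~Leth and D.~Efimov. Moment matching based model reduction for LPV state-space models. \emph{Proc. 54th IEEE CDC} (2015).
\bibitem{BACS} D.~W.~Berry, G.~Ahokas, R.~Cleve and B.~C.~Sanders. Efficient quantum algorithms for simulating sparse Hamiltonians. \emph{Comm. Math. Phys.} 270 (2007).
\bibitem{Chen} K.-T.~Chen. Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. \emph{Ann. of Math.} 65 (1957).
\bibitem{CD} A.~Cohen and R.~DeVore. Approximation of high-dimensional parametric PDEs. \emph{Acta Numer.} 24 (2015).
\bibitem{DN} C.~M.~Dawson and M.~A.~Nielsen. The Solovay--Kitaev algorithm. \emph{Quantum Inf. Comput.} 6 (2006).
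\bibitem{DPW} R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37 (2013).
\bibitem{FIV} G.~Fabrini, L.~Iapichino and S.~Volkwein. Reduced-order greedy controllability of finite dimensional linear systems. \emph{IFAC-PapersOnLine} 51 (2018).
\bibitem{GP} M.~A.~Grepl and A.~T.~Patera. A posteriori error bounds for reduced-basis approximations of parametrized parabolic partial differential equations. \emph{ESAIM: M2AN} 39 (2005).
\bibitem{GK} L.~Gr\"une and P.~E.~Kloeden. Higher order numerical schemes for affinely controlled nonlinear systems. \emph{Numer. Math.} 89 (2001).
\bibitem{Henry} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Math. 840, Springer, 1981.
\bibitem{HL} M.~Hochbruck and C.~Lubich. On Krylov subspace approximations to the matrix exponential operator. \emph{SIAM J. Numer. Anal.} 34 (1997).
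\bibitem{KLM} H.~Kleikamp, M.~Lazar and C.~Molinari. Be greedy and learn: efficient and certified algorithms for parametrized optimal control problems. arXiv:2307.15590 (2023).
\bibitem{KLMu} H.~Kleikamp, M.~Lazar and J.~R.~Mu\~noz. Overcoming slow Kolmogorov width decay in parametric optimal control via neural network surrogates. arXiv:2607.13226 (2026).
\bibitem{KR} H.~Kleikamp and L.~Renelt. Two-stage model reduction approaches for the efficient and certified solution of parametrized optimal control problems. arXiv:2408.15900 (2024).
\bibitem{LZ} M.~Lazar and E.~Zuazua. Greedy controllability of finite dimensional linear systems. \emph{Automatica} 74 (2016).
\bibitem{MPS} E.~Mancinelli, D.~Palitta and J.~Saak. On the solution of large-scale non-autonomous differential Riccati equations: a numerical study. arXiv:2606.17744 (2026).
\bibitem{Nisan} N.~Nisan. Lower bounds for non-commutative computation. \emph{Proc. 23rd ACM STOC} (1991).
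\bibitem{OR} M.~Ohlberger and S.~Rave. Reduced basis methods: success, limitations and future challenges. arXiv:1511.02021 (2015).
\bibitem{Opmeer} M.~R.~Opmeer. Decay of Hankel singular values of analytic control systems. \emph{Systems Control Lett.} 59 (2010).
\bibitem{Reutenauer} C.~Reutenauer. \emph{Free Lie Algebras}. Oxford University Press, 1993.
\bibitem{Ryckelynck} D.~Ryckelynck. A priori hyperreduction method: an adaptive approach. \emph{J. Comput. Phys.} 202 (2005).
\bibitem{Stillfjord} T.~Stillfjord. Singular value decay of operator-valued differential Lyapunov and Riccati equations. \emph{SIAM J. Control Optim.} 56 (2018).
\bibitem{SWYZ} X.~Sun, D.~P.~Woodruff, G.~Yang and J.~Zhang. Querying a matrix through matrix-vector products. \emph{ACM Trans. Algorithms} 17 (2021).
\bibitem{WBHS} N.~Wiebe, D.~Berry, P.~H{\o}yer and B.~C.~Sanders. Higher order decompositions of ordered operator exponentials. \emph{J. Phys. A} 43 (2010).
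\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:parabolic}}\label{app}
Throughout we may assume that $k$ is large.

\subsection{Upper bound}
We expand the transition operators in a fixed family of operators and keep the largest terms, as in Stechkin's lemma, see~\cite{CD}. Let
\[
h=k^{-1/4},\qquad\rho=\frac{12\log\log k}{\gamma\log k},\qquad w_{il}=2^{-\gamma i}(l+1)2^{-l}\quad(i,l\ge0).
\]
Then $\rho<1$, $h^{\gamma\rho}=(\log k)^{-3}$ and $W\coloneqq\sum_{i,l}w_{il}^\rho\le c\rho^{-2}\le c(\log k)^2$.

Put $\tau_i=2^{-i}h$. For $\tau\in(\tau_i/2,\tau_i]$ we have
\[
e^{-\tau L}=\sum_{l\ge0}\Big(1-\frac\tau{\tau_i}\Big)^l\,\frac{(\tau_iL)^l}{l!}\,e^{-\tau_iL},\qquad0\le1-\frac\tau{\tau_i}\le\frac12 .
\]
For $\lambda>0$ we have $\lambda^{l+\alpha}e^{-\lambda}\le(l+1)!$ and $(1-e^{-\lambda})\lambda^{-\gamma}\le1$, and also $\lambda^{l-\gamma}e^{-\lambda}\le l!$ if $l\ge1$. The spectral theorem thus gives, on $(0,h]$, expansions
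\[
L^\alpha e^{-\tau L}=\sum_{i,l}\phi_{il}(\tau)M_{il},\qquad e^{-\tau L}L^{-\gamma}=L^{-\gamma}+\sum_{i,l}\psi_{il}(\tau)M'_{il}.
\]
Here the operators have norm at most one, $\norm{\phi_{il}}_{L^1}\le\tau_i^{1-\alpha}(l+1)2^{-l}\le h^\gamma w_{il}$, and $|\psi_{il}|\le w_{il}$.

Let $0\le t-s\le h$ and insert these expansions into the Dyson series for $\Psi(t,s)L^{-\gamma}$. A term of order $j$ is a scalar multiple of a product of $j$ factors $M_{il}\tilde A_q$ and one factor $L^{-\gamma}$ or $M'_{il}$. Using the $j$ time differences as integration variables, we bound its coefficient by the product of the corresponding numbers $ah^\gamma w_{il}$ and one number $1$ or $w_{il}$. Hence $\Psi(t,s)L^{-\gamma}$ is a series in a fixed family of operators of norm at most one. Its coefficients are dominated by a sequence $(a_n)$ that is independent of $s$ and $t$ and satisfies
\[
\sum_na_n^\rho\le(1+W)\sum_{j\ge0}\big(Qa\,h^{\gamma\rho}W\big)^j\le c(\log k)^2 .
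\]

If $t-s>h$, let $s'$ and $t'$ be the first and last points of the grid $(h/3)\mathbb Z$ in $[s,t]$. Then $t'-s'\ge h/3$ and
\[
\Psi(t,s)L^{-\gamma}=\big(\Psi(t,t')L^{-\gamma}\big)\big(L^\gamma\Psi(t',s')\big)\big(\Psi(s',s)L^{-\gamma}\big).
\]
The middle factor has norm at most $ch^{-\gamma}\le k$ and takes at most $ch^{-2}$ different values. Altogether, every element of $\mathcal E$ is a series in a fixed family of operators of norm at most $k$. The coefficients are dominated by a fixed decreasing sequence $(b_n)$ with $\sum_nb_n^\rho\le ch^{-2}(\log k)^4\le k^{3/4}$. In particular, $b_k^\rho\le k^{-1/4}$. Keeping the first $k$ operators gives
\[
d_k(\mathcal E)\le k\sum_{n>k}b_n\le k\,b_k^{1-\rho}\sum_nb_n^\rho\le k^{2-1/(4\rho)},
\]
which is the claimed bound.

\subsection{Lower bound}
Let $M=\lfloor\sqrt{\log k}\rfloor$, $J=\lceil\log(2k)/\log M\rceil$ and $\lambda=k^4/T$. For large $k$ we have
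\[
M^J\ge2k,\qquad(2M)^J\le k^3,\qquad JM\le k/2,\qquad J\le3\log k/\log\log k .
\]
Let $X$ have an orthonormal basis $(e_w)$ indexed by the words of length at most $J$ over $\{1,\dots,M\}$. Set $\tilde A_1e_w=M^{-1/2}\sum_ie_{wi}$ if $|w|<J$, and $\tilde A_1e_w=0$ otherwise. Let $L=I+\lambda L_0$, where $L_0e_\emptyset=0$ and $L_0$ multiplies every other $e_w$ by the last letter of $w$. Take $x^0=e_\emptyset$. In the time variable $s=\lambda t\in[0,k^4]$, the function $z=e^tx$ solves
\[
z'=-L_0z+\lambda^{-1}\theta\tilde A_1z .
\]
Its $e_\emptyset$-component is constant. For $|\theta|\le1$, the transition operators of this equation have norm at most $e^T$.

A \emph{trial} is specified by gaps $g\in\{1,\dots,M\}^J$ and amplitudes $\epsilon\in\{0,1\}^J$, and it lasts $k$ units of time. Let $s_1=0$ and $s_{j+1}=s_j+g_j$. During the trial we put $\theta=\epsilon_j$ on $[s_j,s_j+1)$ for $j\le J$, and $\theta=0$ elsewhere. If the trial starts from $e_\emptyset$, the components of $z(s_{J+1})$ with $|w|=J$ are
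\[
(\lambda\sqrt M)^{-J}\int_{0<t_1<\dots<t_J<t_{J+1}=s_{J+1}}\ \prod_{j=1}^J\theta(t_j)\,e^{-w_j(t_{j+1}-t_j)}\dd t_1\cdots\dd t_J .
\]
This is a homogeneous polynomial of degree $J$ in $\epsilon$. Summing over $\epsilon$ with the signs $(-1)^{J-\sum_j\epsilon_j}$ extracts the coefficient of $\epsilon_1\cdots\epsilon_J$, for which $t_j\in[s_j,s_j+1)$. The result is $D_w\prod_je^{-w_jg_j}$, where $D_w\ge(\lambda\sqrt Me^M)^{-J}$ does not depend on $g$.

These alternating sums are thus the columns of $\operatorname{diag}(D_w)E^{\otimes J}$, where $E=(e^{-ij})_{i,j=1}^M$. The Vandermonde nodes $e^{-i}$ are separated by at least $e^{-M}$. Lagrange's formula therefore gives $\norm{E^{-1}}\le M2^Me^{M^2}\le k^3$. Hence all $M^J$ singular values of the matrix of alternating sums are at least $(\lambda\sqrt Me^Mk^3)^{-J}\ge k^{-8J}$.

Now let $\theta$ run through all $(2M)^J$ trials consecutively and vanish afterwards. Each trial ends with a pause of length at least $k/2$, during which all components except that of $e_\emptyset$ decay at rate at least one. Every trial therefore starts within $e^{T-k/2}$ of $e_\emptyset$. Its state at $s_{J+1}$ differs from the one computed above by at most $e^{2T-k/2}$. If all states $z(s)$ lie within $d$ of a space of dimension $k$, the alternating sums lie within $2^J(d+e^{2T-k/2})$ of the projection of that space onto the words of length $J$. Since $M^J\ge2k$, the Eckart--Young theorem yields
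\[
2^J\big(d+e^{2T-k/2}\big)\ge k^{-8J}/\sqrt2 .
\]
Thus $d\ge k^{-9J}\ge\exp(-27(\log k)^2/\log\log k)$ for large $k$. Returning from $z$ to $x$ costs a factor of at most $e^T$. \qed

\end{document}
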